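# On coalitional power and backward induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxmin procedure for TU-games with strategies, the von Neumann–Morgenstern characteristic function and the Harsanyi value all measure power by opposing coalitions to their complements. We derive this opposition from backward induction. We consider procedures that summarize every finite game by a point of a finite-dimensional vector space, are covariant, ignore duplicated strategies and can be applied stage by stage. Suppose that a player's payoff is a continuous function of the summary and that she never gains by giving up a strategy. We prove that her payoff is a nondecreasing function of the values of finitely many zero-sum games between a coalition containing her and its complement. This holds on games of perfect information, and on all games if the procedure also ignores the addition of mixed strategies.

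On the same domains, we apply the result to efficient values under which nobody gains by giving up a strategy. An anonymous $n$-person value with the null player property that is linear in the summary needs dimension at least $2^{n-1}$, and only the Harsanyi value attains this bound. If the summary is the allocation itself, the individually rational values are given by trees, and an anonymous value exists exactly when $n$ is 1, 2 or 4. Finally, we classify the coalitionally monotone procedures whose summary is a TU-game.

## 1 Introduction

Von Neumann and Morgenstern (1944) defined the worth of a coalition as the value of a zero-sum game against all the other players. This device has long been criticized, since outsiders need have no interest in harming the coalition; see Luce and Raiffa (1957). It has nevertheless remained a standard bridge between strategic and cooperative games. Harsanyi (1963) used it, with differences of payoffs, to extend the solution of Nash (1953) to $n$ players. Carpente et al. (2005) studied its version in pure strategies. Fiestras-Janeiro et al. (2020) extended that version, as the *maxmin procedure*, to TU-games with strategies, in which every strategy profile yields a TU-game.

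In this paper we ask why such zero-sum games should appear at all. Our starting point is a feature of the last model. There, a procedure returns an object of the same kind as the outcomes of the game, so it can be iterated: a later stage can be replaced by its summary before an earlier stage is analyzed.

An example shows that this is a real restriction. Three heirs share six million euros. Heir 1 can impose an equal division or leave the decision to heir 2, who must then award everything either to heir 1 or to heir 3. For the decision of heir 2 alone, the maxmin procedure gives worth 0 to each heir and worth 6 to each larger coalition. The Shapley value of this game is $(2,2,2)$. If that decision is replaced by this allocation, heir 1 faces two identical options and the result is $(2,2,2)$. Applied to the whole situation, however, the maxmin procedure gives

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
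|---|---|---|---|---|---|---|---|
| worth | 2 | 0 | 0 | 6 | 6 | 4 | 6 |

with Shapley value $(10/3,4/3,4/3)$. Thus the allocation is not an adequate summary of the second stage. Its TU-game is adequate, because replacing the second stage by that TU-game reproduces the table.

We determine the form of adequate summaries. Call a procedure *recursive* if it takes values in a finite-dimensional vector space, is covariant under positive affine changes, ignores duplicated strategies and can be applied stage by stage. None of these conditions mentions coalitions. Theorem 1 considers any continuous function of the summary that a given player cannot raise by giving up strategies. It shows that this function depends only on linear coordinates that one coalition maximizes and its complement minimizes. Each such coordinate equals the value of the corresponding zero-sum game on games of perfect information, and on all games if the procedure ignores the addition of mixed strategies.

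The uniqueness statements below refer to these same domains. The first three concern efficient values under which nobody gains by giving up a strategy.

- If an anonymous value with the null player property is obtained linearly from a recursive procedure, the summary has dimension at least $2^{n-1}$. Only the Harsanyi value attains this bound (Theorem 2).
- The individually rational values that are themselves recursive are given by a tree on the players and a vector of shares (Theorem 3). They include the hierarchical outcomes of Demange (2004).
- An anonymous recursive value exists if and only if $n\in\{1,2,4\}$, and it is then unique (Theorem 4).
- The coalitionally monotone recursive procedures for TU-games with strategies form an explicit family, with one parameter for each nonempty proper coalition (Theorem 5).

Most earlier characterizations take the two sides as given. This is so for the value of matrix games in Vilkas (1963), Hart et al. (1994) and Norde and Voorneveld (2004). In Carpente et al. (2005) and Fiestras-Janeiro et al. (2020), the axioms on dominated strategies and threats make members maximize and outsiders minimize. The balanced threats axiom, which Kohlberg and Neyman (2021) use to characterize the Harsanyi value, is stated in terms of the zero-sum games themselves. Closer in spirit are Selten (1964), who derived particular values from postulates on extensive games, and Kalai and Kalai (2013), who treated two players. We borrow from the latter the properties on giving up strategies and on mixed strategies. Combining invariance with backward induction is the program of Kohlberg and Mertens (1986) for equilibria. Sodomka et al. (2013) computed the two-person value recursively. Chen et al. (2026) showed that recursion on allocations fails for the three-person Harsanyi value, and computed that value coalition by coalition. These two papers study given solutions, whereas our results cover all recursive procedures.

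Section 2 presents the model and the structure theorem. Section 3 contains the bound on the dimension. Section 4 treats allocations and TU-games as summaries, and Section 5 closes with some remarks.

## 2 Recursive procedures

Fix $N=\{1,\dots,n\}$ and a finite-dimensional real vector space $E$. Let $G(N)$ be the space of TU-games on $N$. For $y\in\mathbb R^N$ and $S\subset N$ we write $y(S)=\sum_{i\in S}y_i$, and $1_S$ is the indicator vector of $S$.

**Definition 1.** An *$E$-game* is a pair $(X,V)$, where $X=\prod_{i\in N}X_i$ is finite and nonempty and $V:X\to E$. A *procedure* on $E$ assigns to every $E$-game a *summary* $\phi(X,V)\in E$.

For $E=G(N)$ these are the TU-games with strategies and the procedures of Fiestras-Janeiro et al. (2020), with a fixed set of players. For $E=\mathbb R^N$ they are strategic games, and a procedure is called a *value*. We write $X_S=\prod_{i\in S}X_i$. If $|X_i|\ge2$, then $(X^{-x_i},V)$ is the game left after deleting $x_i$.

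We use the following properties.

**Covariance.** $\phi(X,aV+e)=a\phi(X,V)+e$ for all $a>0$ and $e\in E$.

In particular, a game with constant outcome $e$ has summary $e$.

**Irrelevance of duplicated strategies.** If the maps $f_i:Y_i\to X_i$ are onto and $f=(f_i)_{i\in N}$, then $\phi(Y,V\circ f)=\phi(X,V)$.

Thus strategies may be renamed or repeated.

Now take a set of profiles $X$, a finite set $K$, a map $s:X\to K$ and $E$-games $\Gamma^k=(Y^k,W^k)$, $k\in K$. In the associated *two-stage game* the players choose $x$, the signal $s(x)$ is announced, and $\Gamma^{s(x)}$ is played. Formally, player $i$ has strategy set $X_i\times\prod_{k\in K}Y^k_i$ and the outcome is $W^{s(x)}(y^{s(x)})$.

**Stage consistency.** The summary of the two-stage game is $\phi(X,V)$, where $V(x)=\phi(\Gamma^{s(x)})$.

This is backward induction.

**Definition 2.** A procedure is *recursive* if it satisfies these three properties.

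The next property is assumed only where we say so.

**Irrelevance of mixed strategies.** If $V(x_i,\cdot)$ is a convex combination of the functions $V(x_i',\cdot)$, $x_i'\ne x_i$, then $\phi(X^{-x_i},V)=\phi(X,V)$.

A real function $\rho$ on games is *monotone for player $i$* if $\rho(X^{-x_i},V)\le\rho(X,V)$ always holds. When $\rho$ is her payoff, this says that she has no reason to destroy her own options before negotiating.

For $S\subset N$ and $f:X\to\mathbb R$, put
$$\underline{\mathrm{val}}_S(f)=\max_{x_S}\min_{x_{N\setminus S}}f(x),\qquad \overline{\mathrm{val}}_S(f)=\min_{x_{N\setminus S}}\max_{x_S}f(x),$$
$$\mathrm{val}_S(f)=\max_{p\in\Delta(X_S)}\min_{x_{N\setminus S}}\sum_{x_S}p(x_S)f(x).$$
Here $\Delta(X_S)$ is the set of probability distributions on $X_S$. In particular, $\mathrm{val}_N=\max$ and $\mathrm{val}_\emptyset=\min$. We have $\underline{\mathrm{val}}_S\le\mathrm{val}_S\le\overline{\mathrm{val}}_S$ and, by the minimax theorem,
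$$\mathrm{val}_{N\setminus S}(-f)=-\mathrm{val}_S(f).\tag{1}$$
For a linear form $\lambda$ on $E$ we abbreviate $\lambda\circ V$ to $\lambda V$. The following standard observation supplies examples.

**Proposition 1.** Let $\lambda_1,\dots,\lambda_d$ be a basis of the dual of $E$ and let $S_1,\dots,S_d\subset N$. The equations $\lambda_k(\phi(X,V))=\mathrm{val}_{S_k}(\lambda_kV)$ define a recursive procedure that satisfies irrelevance of mixed strategies. With $\underline{\mathrm{val}}$ or $\overline{\mathrm{val}}$ in place of $\mathrm{val}$, they define a recursive procedure.

*Proof.* Each coordinate can be treated separately, and only stage consistency needs an argument. For $\mathrm{val}_S$, each side can use, independently, an optimal strategy in the reduced game and an optimal strategy in every $\Gamma^k$. Each side then guarantees the value of the reduced game. For $\underline{\mathrm{val}}_S$, the strategy $(x_S,(y^k_S)_k)$ guarantees exactly $\min_{x_{N\setminus S}}m_{s(x)}$, where $m_k$ is what $y_S^k$ guarantees in $\Gamma^k$. The numbers $m_k$ can be maximized separately. The case of $\overline{\mathrm{val}}_S$ is symmetric. ∎

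The *sequential games* form the smallest class that contains the games with one profile and, with any two games, every two-stage game in which a single player chooses between them. They are the strategic forms of finite games of perfect information with binary moves and no chance moves. By Proposition 1 and induction, $\underline{\mathrm{val}}_S=\mathrm{val}_S=\overline{\mathrm{val}}_S$ on sequential games.

To treat pure and mixed strategies together, we write, for any outcome space,
$$\mathcal D(\phi)=\begin{cases}\text{all games}&\text{if $\phi$ satisfies irrelevance of mixed strategies,}\\ \text{the sequential games}&\text{otherwise.}\end{cases}$$

Our main result is a converse to Proposition 1 for the part of the summary that matters to a player. Its proof is in the Appendix.

**Theorem 1.** Let $\phi$ be a recursive procedure on $E$, let $i\in N$, and let $u:E\to\mathbb R$ be continuous. Then $u\circ\phi$ is monotone for $i$ if and only if
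$$u=h(\lambda_1,\dots,\lambda_m)$$
for some $m\geq 0$, some nondecreasing $h:\mathbb R^m\to\mathbb R$ and some linearly independent linear forms $\lambda_k$, each having a coalition $S_k\ni i$ such that:

(a) $\lambda_k(\phi(X,V))$ depends only on $(X,\lambda_kV)$ and lies between $\underline{\mathrm{val}}_{S_k}(\lambda_kV)$ and $\overline{\mathrm{val}}_{S_k}(\lambda_kV)$;

(b) $\lambda_k\circ\phi$ is monotone for the members of $S_k$, and $-\lambda_k\circ\phi$ is monotone for all other players;

(c) $\lambda_k(\phi(X,V))=\mathrm{val}_{S_k}(\lambda_kV)$ on $\mathcal D(\phi)$.

The monotonicity hypothesis concerns one player only. Nothing is assumed about the interests of the others, yet in each coordinate every one of them acts either as her ally or as her opponent.

**Example 1.** The maxmin procedure is $\psi(X,V)(S)=\underline{\mathrm{val}}_S(V(\cdot)(S))$. It is recursive by Proposition 1. The Shapley value can be written as
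$$\Phi_i(v)=\sum_{S\ni i}\frac{(|S|-1)!\,(n-|S|)!}{n!}\bigl(v(S)-v(N\setminus S)\bigr).$$
For $u=\Phi_i$, the forms in Theorem 1 are $v\mapsto v(S)$ and, if $S\ne N$, $v\mapsto -v(N\setminus S)$, both with coalition $S\ni i$. The first attains the lower bound in (a) and the second attains the upper bound.

**Example 2.** On $E=\mathbb R^2$, let $\phi(X,V)$ be the lexicographically largest outcome. This procedure is recursive, but its second coordinate is not determined by the second coordinate of $V$. Hence recursivity alone does not give (a).

For the applications we need a uniqueness statement. A *contest* is a pair $(S,\lambda)$, where $S\subset N$ and $\lambda$ is a nonzero linear form on $E$. The contests *equivalent* to it are $(S,a\lambda)$ and $(N\setminus S,-a\lambda)$ with $a>0$. A procedure $\phi$ *respects* $(S,\lambda)$ if $\lambda(\phi(X,V))=\mathrm{val}_S(\lambda V)$ on $\mathcal D(\phi)$. By (1), it then respects all equivalent contests. We begin with a classical fact on vector lattices.

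**Lemma 1.** Let $W\subset\mathbb R^m$ be a linear subspace closed under coordinatewise maximum. If no coordinate vanishes on $W$ and no two coordinates are positively proportional on $W$, then $W=\mathbb R^m$.

*Proof.* This is clear for $m=1$. Otherwise fix $k$. For each $l\ne k$, coordinate $k$ is not a nonnegative multiple of coordinate $l$, so some $w^l\in W$ has $w^l_k>0\ge w^l_l$. The space $W$ is also closed under minimum. Hence it contains $\min_{l\ne k}\max\{w^l,0\}$, which is a positive multiple of the $k$th unit vector. ∎

**Lemma 2.** Let $(S_k,\lambda_k)$, $k=1,\dots,m$, be pairwise inequivalent contests. Then the functions $(X,V)\mapsto\mathrm{val}_{S_k}(\lambda_kV)$ are linearly independent on sequential games. If some procedure respects all these contests, the forms $\lambda_k$ are also linearly independent.

*Proof.* By (1) we may assume that $1\in S_k$ for all $k$. Let $\sqcup_j$ be the binary operation on $\mathbb R^m$ that takes the maximum in coordinate $k$ if $j\in S_k$, and the minimum otherwise. Let $Z$ be the set of vectors $(\mathrm{val}_{S_k}(\lambda_kV))_k$ of sequential games. It is the smallest set that contains the subspace $L=\{(\lambda_k(e))_k:e\in E\}$ and is closed under all $\sqcup_j$.

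Translations and positive scalings commute with these operations. Induction therefore gives $aZ\subset Z$ for $a>0$, then $Z+L\subset Z$, and then $Z+Z\subset Z$. So $W=Z-Z$ is a subspace. It is closed under every $\sqcup_j$, since
$$(z-z')\sqcup_j(y-y')=\bigl((z+y')\sqcup_j(y+z')\bigr)-(z'+y').$$

The operation $\sqcup_1$ is the coordinatewise maximum, and no coordinate vanishes on $L$. Suppose that $w_k=aw_l$ on $W$, with $a>0$. Then $\lambda_k=a\lambda_l$. Applying the relation to $w\sqcup_j0$, where $w_l>0$, shows that $j\in S_k$ if and only if $j\in S_l$. Hence $k=l$. Lemma 1 gives $W=\mathbb R^m$, which is the first assertion.

For the second, evaluate a linear relation among the $\lambda_k$ at the summaries of sequential games. ∎

**Corollary 1.** Let $\phi$ be recursive and let $u:E\to\mathbb R^N$ be linear, with $u_i\circ\phi$ monotone for $i$ for every $i\in N$. Then $u(e)=\sum_{k=1}^m\lambda_k(e)c^k$, where the $\lambda_k$ are linearly independent, $\phi$ respects contests $(S_k,\lambda_k)$, and the vectors $c^k\in\mathbb R^N\setminus\{0\}$ satisfy
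$$c_i^k\ge0\ \text{ for } i\in S_k,\qquad c_i^k\le 0\ \text{ for } i\notin S_k.\tag{2}$$

*Proof.* Apply Theorem 1 to every $u_i$. The function $h$ is then linear with nonnegative coefficients. Collect the contests that have a positive coefficient for some player, and replace equivalent contests by one representative. This gives the expansion and (2). Independence follows from Lemma 2. ∎

## 3 The dimension of a fair value

In this section we study values $\gamma$ for strategic games $(X,g)$ with the following properties.

**Efficiency.** $\sum_i\gamma_i(X,g)=\max_x\sum_ig_i(x)$.

**Anonymity.** Renaming the players permutes the coordinates of $\gamma$ accordingly.

**Null player.** If $|X_i|=1$ and $g_i=0$, then $\gamma_i(X,g)=0$.

**Monotonicity in strategies.** For every $i$, $\gamma_i$ is monotone for $i$.

**Definition 3.** A *representation of dimension $d$* of $\gamma$ consists of a recursive procedure $\phi$ on a $d$-dimensional space $E$ and linear maps $\iota:\mathbb R^N\to E$ and $u:E\to\mathbb R^N$ such that $\gamma(X,g)=u(\phi(X,\iota g))$ for all strategic games.

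Write $g(S)=\sum_{i\in S}g_i$ and $\delta(S)=\mathrm{val}_S\bigl(g(S)-g(N\setminus S)\bigr)$. In the form given by Kohlberg and Neyman (2021), the *Harsanyi value* is
$$H_i(X,g)=\sum_{S\ni i}\frac{(|S|-1)!\,(n-|S|)!}{n!}\,\delta(S).$$
It is efficient and anonymous and has the null player property. It is monotone in strategies because $\delta(S)$ is monotone for the members of $S$.

It also has a representation of dimension $2^{n-1}$. Let $E$ be the space of functions $e:2^N\to\mathbb R$ with $e(S)=-e(N\setminus S)$. Put $\iota(y)(S)=y(S)-y(N\setminus S)$ and $\phi(X,V)(S)=\mathrm{val}_S(V(\cdot)(S))$, and define $u$ by the formula above.

**Theorem 2.** Let $\gamma$ satisfy efficiency, anonymity, null player and monotonicity in strategies. Every representation $(\phi,\iota,u)$ of $\gamma$ has dimension $d\ge2^{n-1}$. If $d=2^{n-1}$, then $\gamma=H$ on $\mathcal D(\phi)$.

*Proof.* *Step 1: Corollary 1 applies.* Let $Z\subset E$ be the set of summaries $\phi(X,\iota g)$ of strategic games. It contains $0$ and is closed under positive scaling. It is also closed under addition: if every profile $x$ of $(X,g)$ is followed by $(Y,g'+g(x))$, the resulting summary is $\phi(X,\iota g)+\phi(Y,\iota g')$. So $E_0=Z-Z$ is a subspace.

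Given an $E_0$-game $(X,V)$, choose $e\in Z$ with $V(x)+e\in Z$ for all $x$, and strategic games $\Gamma^x$ with summaries $V(x)+e$. The two-stage strategic game with $s(x)=x$ has summary $\phi(X,V)+e$. Thus $\phi(X,V)\in E_0$. Deleting the strategies of $i$ that begin with $x_i$ changes that summary to $\phi(X^{-x_i},V)+e$. Since $\gamma_i$ is monotone for $i$ and $u$ is linear, $u_i\circ\phi$ is monotone for $i$ on $E_0$-games. We may therefore apply Corollary 1 on $E_0$.

*Step 2: the terms of $\gamma$.* Compose the resulting forms with $\iota$, drop those that vanish, and gather equivalent contests. Identifying forms on $\mathbb R^N$ with vectors, we obtain
$$\gamma(X,g)=\sum_{k=1}^m\mathrm{val}_{S_k}(\lambda^k\cdot g)\,c^k\quad\text{on }\mathcal D(\phi).\tag{3}$$
Here $m\le d$, the contests are pairwise inequivalent, and the $c^k$ are nonzero and satisfy (2).

Call $(S_k,\lambda^k,c^k)$ a *term* of $\gamma$. We regard $(S,\lambda,c)$, $(S,a\lambda,c/a)$ and $(N\setminus S,-\lambda,-c)$, for $a>0$, as the same term. By Lemma 2, the terms are determined by $\gamma$. Hence anonymity makes the set of terms invariant under permutations of $N$. Efficiency and Lemma 2 give:

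(E) There is a term $(N,1_N,t)$ with $t(N)=1$, and every other term has $c(N)=0$.

The null player property gives:

(N) If $(S,\lambda,c)$ is a term with $c_i>0$ and $\lambda_{-i}\ne0$, then there is a term $(S\setminus\{i\},\lambda',c')$ with $\lambda'_{-i}=\lambda_{-i}$.

To prove (N), write all terms so that $i\in S_k$, and hence $c_i^k\ge0$. On the sequential games of $N\setminus\{i\}$, with $i$ added as a null player,
$$0=\sum_kc^k_i\,\mathrm{val}_{S_k\setminus\{i\}}(\lambda^k_{-i}\cdot g_{-i}).$$
By Lemma 2 for $N\setminus\{i\}$, the summands whose contests are equivalent to $(S\setminus\{i\},\lambda_{-i})$ cancel. As the coefficients are nonnegative and $c_i>0$, one of these contests must be $(N\setminus S,-a\lambda_{-i})$ with $a>0$. Reversing and rescaling the corresponding term proves (N).

*Step 3: the bound.* We follow a chain of coalitions, as in Weber's (1988) analysis of random order values. Start from the term $(N,1_N,t)$. Suppose that $(S,\lambda,c)$ is a term with $|S|\ge2$ and $\lambda=1$ on $S$. By (E) and (2), some $i\in S$ has $c_i>0$. By (N), there is a term with coalition $S\setminus\{i\}$ whose form agrees with $\lambda$ outside $i$.

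Repeating this reaches every size $n,n-1,\dots,1$. By anonymity, every nonempty $S$ is the coalition of a term whose form equals 1 on $S$. There are $2^{n-1}$ unordered pairs $\{S,N\setminus S\}$, so $d\ge m\ge2^{n-1}$.

*Step 4: equality.* Let $d=2^{n-1}$. Each pair $\{S,N\setminus S\}$ then has exactly one term. Write it with nonempty coalition $S$ and $\lambda=1$ on $S$, and put $s=|S|$. By anonymity, $c$ equals a constant $\alpha_s$ on $S$, and $\lambda$ equals a constant $-b_s$ outside $S$.

Writing the same term with coalition $N\setminus S$ shows that $b_s>0$ and $b_{n-s}=1/b_s$ for $1\le s\le n-1$. The chain in Step 3 gives $b_{s-1}=b_s$ for $2\le s\le n-1$. Hence every $b_s$ is 1, and
$$\gamma_i=\sum_{S\ni i}\alpha_{|S|}\,\delta(S)\quad\text{on }\mathcal D(\phi).$$

By (E), $n\alpha_n=1$ and $s\alpha_s=(n-s)\alpha_{n-s}$ for $1\le s\le n-1$. If $i$ is null and $R\subset N\setminus\{i\}$, then $\delta(R\cup\{i\})=-\delta(N\setminus R)$. Lemma 2 for $N\setminus\{i\}$ therefore gives $\alpha_{s+1}=\alpha_{n-s}$. Thus $s\alpha_s=(n-s)\alpha_{s+1}$, and so $\alpha_s=(s-1)!(n-s)!/n!$. ∎

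**Example 3.** View strategic games as TU-games with strategies whose outcomes are additive. The terms of $\Phi\circ\psi$ have the contests $(S,1_S)$, $S\ne\emptyset$, which are pairwise inequivalent. By Step 2, every representation of this value has dimension at least $2^n-1$. So the TU-game produced by the maxmin procedure is a summary of minimum dimension for its Shapley value.

## 4 Two particular cases

We now consider the two summaries discussed in the Introduction: the allocation itself and a TU-game.

### 4.1 Allocations as summaries

Let $\gamma$ be a recursive value that is efficient and monotone in strategies. Apply Corollary 1 with $u$ the identity of $\mathbb R^N$. We obtain (3) on $\mathcal D(\gamma)$ with exactly $n$ terms, where $(c^k)$ and $(\lambda^k)$ are dual bases. As before, Lemma 2 shows that the terms are unique and satisfy (E). By (2), the vector $t$ in (E) is a probability vector. We call the other $n-1$ terms *transfers*.

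We first add a weak participation requirement.

**Individual rationality.** $\gamma_i(X,g)\ge\min_xg_i(x)$ for every $i$.

Let $T$ be a tree with vertex set $N$ and let $t\in\mathbb R^N$ be a probability vector. For an edge $ij$, let $B_{ij}$ be the set of players connected to $j$ after that edge is removed. Put $\mu_B(y)=y(B)-t(B)y(N)$.

**Definition 4.** The *tree value* of $(T,t)$ is
$$\gamma^{T,t}_i(X,g)=t_i\max g(N)-\sum_{j:\,ij\in T}\mathrm{val}_{B_{ij}}(\mu_{B_{ij}}g).$$

The best total payoff is divided in the proportions $t$. Each edge then settles one zero-sum game between its two sides, through a payment between its endpoints. If $t=1_{\{r\}}$, this is the hierarchical outcome of Demange (2004), with root $r$, of the game $S\mapsto\mathrm{val}_S(g(S))$.

**Theorem 3.** Every tree value is recursive, efficient, individually rational and monotone in strategies, and satisfies irrelevance of mixed strategies. Conversely, every recursive value $\gamma$ that is efficient, individually rational and monotone in strategies coincides with a tree value on $\mathcal D(\gamma)$.

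*Proof.* Note that $\mu_{B_{ji}}=-\mu_{B_{ij}}$ and $\sum_{j:\,ij\in T}\mu_{B_{ij}}(y)=t_iy(N)-y_i$. Summing over the edges, each taken in one orientation, we get
$$y=y(N)\,t+\sum_{ij\in T}\mu_{B_{ij}}(y)\,\bigl(1_{\{j\}}-1_{\{i\}}\bigr).\tag{4}$$
Hence the $n$ forms and the $n$ vectors in (4) are dual bases. By (1), $\gamma^{T,t}$ is the procedure of Proposition 1 for the contests $(N,1_N)$ and $(B_{ij},\mu_{B_{ij}})$. So it is recursive and efficient and satisfies irrelevance of mixed strategies. It is monotone in strategies because $t_i\ge0$ and $i\notin B_{ij}$.

For fixed $i$, the sets $B_{ij}$ partition $N\setminus\{i\}$, and they can use their optimal strategies independently. Therefore
$$\sum_{j:\,ij\in T}\mathrm{val}_{B_{ij}}(\mu_{B_{ij}}g)\le\mathrm{val}_{N\setminus\{i\}}\bigl(t_ig(N)-g_i\bigr)\le t_i\max g(N)-\mathrm{val}_{\{i\}}(g_i).$$
Thus $\gamma^{T,t}_i\ge\mathrm{val}_{\{i\}}(g_i)\ge\min g_i$.

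For the converse, say that $i$ is *involved* in transfer $k$ if $c_i^k\ne0$. Her *opponents* in it are the members of the side, $S_k$ or $N\setminus S_k$, that does not contain her. By (E) and (2), every transfer involves at least one player on each side.

We claim that a player involved in two transfers has no common opponent in them. Suppose that $i$ is involved in $k\ne l$ and that $j$ opposes her in both. Write these terms so that $c^k_i=c^l_i=1$, and let $y=c^k-c^l$. Then $y_i=0$, $\lambda^k\cdot y=1$ and $\lambda^l\cdot y=-1$, while the other forms vanish at $y$. Let $j$ choose between $y$ and $-y$. Since $j\notin S_k\cup S_l$, (3) gives $\gamma_i=-2$. This contradicts individual rationality and proves the claim.

Fix $r\in N$. For each transfer, take the involved players on the side that does not contain $r$. These $n-1$ subsets of $N\setminus\{r\}$ are nonempty and, by the claim, pairwise disjoint. So they are singletons. As $r$ is arbitrary, every transfer involves exactly one player on each side. Its vector is therefore proportional to some $1_{\{j\}}-1_{\{i\}}$. These $n-1$ vectors are independent, so the pairs $ij$ form a tree $T$.

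Let $O_{ij}$ be the side containing $j$ in the transfer of the edge $ij$. We show that $B_{ij}\subset O_{ij}$ by induction on $|B_{ij}|$. For each neighbor $l\ne i$ of $j$, the induction hypothesis and the claim give
$$B_{jl}\subset O_{jl}\subset N\setminus O_{ji}=O_{ij}.$$
Together with $j\in O_{ij}$, this proves the inclusion. Since also $B_{ji}\subset O_{ji}$, we have $O_{ij}=B_{ij}$. Finally, (4) identifies the dual basis, so (3) is the formula of $\gamma^{T,t}$. ∎

**Example 4.** Return to the heirs, with the path $1$–$2$–$3$ and any $t$. The decision of heir 2 has tree value $(0,6,0)$. A choice by heir 1 between $(0,6,0)$ and $(2,2,2)$ has tree value $(2,4,0)$. This is also the tree value of the whole game.

Next we replace individual rationality by anonymity.

**Theorem 4.** A recursive value $\gamma$ that is efficient, anonymous and monotone in strategies exists if and only if $n\in\{1,2,4\}$. In these cases every such value satisfies, on $\mathcal D(\gamma)$,
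$$\gamma_i(X,g)=\frac1n\Bigl(\delta(N)+\sum_{S\ni i,\ |S|=n/2}\delta(S)\Bigr).\tag{5}$$

*Proof.* Let $n\in\{1,2,4\}$. Take $1_N$ and one vector $1_S-1_{N\setminus S}$ for each division of $N$ into equal halves. They form an orthogonal basis of $\mathbb R^N$, each with squared norm $n$. So (5) is a procedure as in Proposition 1, and it has the required properties.

Conversely, let $\gamma$ have these properties. By anonymity and uniqueness of the terms, $t=1_N/n$, and the symmetric group permutes the $n-1$ lines $\mathbb Rc^k$ of the transfers.

If $n=3$ or $n\ge5$, the alternating group is simple and has more than $(n-1)!$ elements. It therefore maps each of these lines to itself. A 3-cycle acts on such a line by a real cube root of 1, so every 3-cycle fixes $c^k$. Then $c^k$ is constant, contradicting $c^k\ne0$ and $c^k(N)=0$.

If $n=4$, the action on the three lines has a nontrivial kernel. Being a normal subgroup, this kernel contains the three double transpositions. Their only common eigenlines in $\{y:y(N)=0\}$ are spanned by the vectors $1_S-1_{N\setminus S}$ with $|S|=2$. If $n=2$, there is only one possible line, and if $n=1$ there is none. In each case (2) determines the coalitions and duality determines the forms. This gives (5). ∎

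For $n=2$, formula (5) is the solution of Nash (1953) and Kalai and Kalai (2013). For $n=4$ every transfer involves four players, so by Theorem 3 and the uniqueness of terms the value is not individually rational.

### 4.2 TU-games as summaries

Let $E=G(N)$. The maxmin procedure has the following property.

**Coalitional monotonicity.** The worth $\phi(X,V)(S)$ does not rise when a member of $S$ loses a strategy, and does not fall when another player loses one.

This property allows the worth of $S$ to depend on the worths of all coalitions in the games $V(x)$.

**Theorem 5.** Let $\phi$ be a recursive procedure on $G(N)$ satisfying coalitional monotonicity. There are numbers $\theta_S\ge0$, for $\emptyset\ne S\ne N$, with $\theta_S\theta_{N\setminus S}<1$, such that on $\mathcal D(\phi)$ the game $w=\phi(X,V)$ is the solution of
$$w(N)=\max_xV(x)(N),\qquad w(S)+\theta_Sw(N\setminus S)=\mathrm{val}_S\bigl(V(\cdot)(S)+\theta_SV(\cdot)(N\setminus S)\bigr).\tag{6}$$
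Conversely, for any such numbers, (6) defines a recursive procedure satisfying coalitional monotonicity and irrelevance of mixed strategies.

*Proof.* For $S\neq\emptyset$ put $\varepsilon_S(v)=v(S)$. Apply Theorem 1 to $\varepsilon_S$ for each $i\in S$, and to $-\varepsilon_S$ for each $i\notin S$. Keep one representative of each class of contests obtained. Their forms are independent by Lemma 2 and span all the $\varepsilon_S$. So they form a basis with $2^n-1$ elements.

In the unique expansion of $\varepsilon_S$, orient each contest that occurs so that its coefficient is positive. By Theorem 1, its coalition contains every $i\in S$ and no $i\notin S$, so it equals $S$. Thus the pair $\{N,\emptyset\}$ has at least one contest, and each of the other $2^{n-1}-1$ pairs $\{S,N\setminus S\}$ has at least two. These numbers add up to $2^n-1$, so they are exact.

It follows that $\phi$ respects $(N,\varepsilon_N)$. For $\emptyset\ne S\ne N$, it respects two contests $(S,\lambda)$ and $(S,\lambda')$ with
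$$\varepsilon_S=a\lambda+b\lambda',\qquad-\varepsilon_{N\setminus S}=a'\lambda+b'\lambda',\qquad a,b,a',b'\ge0.$$
Exchanging $\lambda$ and $\lambda'$ if necessary, we have $D=ab'-a'b>0$, so $a,b'>0$. Then
$$D\lambda=b'\varepsilon_S+b\,\varepsilon_{N\setminus S},\qquad -D\lambda'=a\,\varepsilon_{N\setminus S}+a'\varepsilon_S.$$
This gives (6) with $\theta_S=b/b'$ and $\theta_{N\setminus S}=a'/a$.

For the converse, apply Proposition 1. If $A_S$ is the right-hand side of the equation for $S$, then
$$w(S)=\frac{A_S-\theta_SA_{N\setminus S}}{1-\theta_S\theta_{N\setminus S}},$$
which shows coalitional monotonicity. ∎

**Corollary 2.** Let $\phi$ be as in Theorem 5. Suppose also that $\phi(X,V)(S)=0$ whenever $V(x)(S)=0$ for all $x$. Then $\phi(X,V)(S)=\mathrm{val}_S(V(\cdot)(S))$ on $\mathcal D(\phi)$. In particular, $\phi$ agrees with the maxmin procedure on sequential games.

*Proof.* Fix $\emptyset\ne S\ne N$. Let a member of $S$ choose between two TU-games in which $S$ has worth 0, while $N\setminus S$ has worth 0 in one and 1 in the other. Then $A_S=\theta_S$ and $A_{N\setminus S}=0$. So $w(S)=0$ forces $\theta_S=0$. ∎

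## 5 Concluding remarks

The zero-sum game between a coalition and its complement is usually read as a pessimistic assumption about behavior. Theorem 1 gives it a different basis. Such games necessarily appear when a covariant, finite-dimensional summary ignores duplicated strategies, supports backward induction, and continuously determines payoffs that do not reward the destruction of options. What remains to be chosen is the quantity at stake in each game and the way the results are combined. Theorems 2 to 5 settle these choices in four settings.

The results have three limits. Covariance is required on the whole space of summaries, so nonlinear spaces of summaries are not covered. Theorem 1 allows any continuous payoff function, but the bound $2^{n-1}$ is proved only for linear maps $\iota$ and $u$. Finally, without irrelevance of mixed strategies we do not determine the procedure on games with simultaneous moves. There we only have parts (a) and (b) of Theorem 1, and Example 1 shows that both bounds in (a) occur.

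## Appendix

*Proof of Theorem 1.* Sufficiency follows from (b), because $i\in S_k$ and $h$ is nondecreasing. For necessity, assume that $u\circ\phi$ is monotone for $i$.

We use one standard fact (Schaefer 1974, Section II.4). If a nonzero linear form $\lambda$ on a vector lattice spans an extreme ray of the cone of positive linear forms, then $\lambda(e\vee e')=\max\{\lambda(e),\lambda(e')\}$ for all $e,e'$.

*Step 1: the choices of a player define a vector lattice.* For $j\in N$, let $e\vee_je'$ be the summary of the game in which $j$ chooses between $e$ and $e'$ and the others have one strategy each. Irrelevance of duplicated strategies makes $\vee_j$ commutative and idempotent. Together with stage consistency, it shows that $(e\vee_je')\vee_je''$ is the summary of a choice by $j$ among $e,e',e''$. So $\vee_j$ is associative.

Define $e\le_je'$ by $e\vee_je'=e'$. This is a partial order with supremum $\vee_j$. By covariance it is preserved by translations and positive scalings. Hence $(E,\le_j)$ is a vector lattice.

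Let $C=\{e:0\le_ie\}$. Since $C-C=E$, the cone of linear forms that are nonnegative on $C$ is closed and pointed. It is therefore generated by its extreme rays. By the fact quoted above, forms spanning these rays turn $\vee_i$ into the maximum. Lemma 1, applied to their joint image, shows that any finite number of them on distinct rays are linearly independent. So there are finitely many extreme rays, spanned by forms $\lambda_1,\dots,\lambda_r$, and $\Lambda=(\lambda_1,\dots,\lambda_r)$ maps $E$ onto $\mathbb R^r$. By the bipolar theorem, the closure of $C$ is $\{e:\Lambda e\ge0\}$.

If $z\in C$, then $e\vee_i(e+z)=e+z$. Deleting the option $e+z$ gives $u(e)\le u(e+z)$. By continuity, this inequality holds whenever $\Lambda z\ge0$. Thus $u=h\circ\Lambda$ with $h$ nondecreasing.

The forms in the theorem will be those $\lambda_k$ on whose coordinate $h$ actually depends. Fix one of them and write $\lambda=\lambda_k$.

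*Step 2: $\lambda\circ\phi$ is monotone for $i$.* Let $e=\phi(X,V)$ and $e'=\phi(X^{-x_i},V)$. For $a>0$ and $b,c\in E$, let player $i$ choose between the game $(X,aV+b)$ and the outcome $c$. Deleting her two strategies that prescribe $x_i$ gives
$$u\bigl((ae'+b)\vee_ic\bigr)\le u\bigl((ae+b)\vee_ic\bigr).\tag{7}$$

Suppose that $\lambda(e')>\lambda(e)$. Choose $z,z'\in\mathbb R^r$ that differ only in coordinate $k$, with $z'_k>z_k$ and $h(z')>h(z)$. Put $a=(z'_k-z_k)/(\lambda(e')-\lambda(e))$. Since $\Lambda$ is onto, we can choose $c$ with $\Lambda c=z$, and $b$ with
$$\lambda(ae+b)=z_k,\qquad \max\{\lambda_l(ae+b),\lambda_l(ae'+b)\}\le z_l\quad(l\ne k).$$
Then (7) reads $h(z')\le h(z)$, a contradiction.

*Step 3: the coordinate $\lambda$ is computed on its own.* First suppose that $V(x)\le_iW(x)$ for all $x$. Consider the two-stage game in which $x$ is announced and player $i$ then chooses between $V(x)$ and $W(x)$. Its summary is $\phi(X,W)$. Deleting all her strategies that prescribe the second option somewhere leaves a copy of $(X,V)$. By Step 2, $\lambda(\phi(X,V))\le\lambda(\phi(X,W))$.

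For arbitrary $V$ and $W$, let $e$ be the $\le_i$-supremum of the vectors $V(x)-W(x)$. Then $V(x)\le_iW(x)+e$ for all $x$. By covariance,
$$\lambda(\phi(X,V))-\lambda(\phi(X,W))\le\lambda(e)=\max_x\bigl(\lambda V(x)-\lambda W(x)\bigr).$$
Hence $\lambda(\phi(X,V))=F(X,\lambda V)$ for a procedure $F$ on $\mathbb R$ that is nondecreasing in the outcomes.

Choose $e_0$ with $\lambda(e_0)=1$. Applying $\phi$ to the games $(X,fe_0)$ shows that $F$ is recursive, and that it satisfies irrelevance of mixed strategies if $\phi$ does.

*Step 4: every player takes a side.* By the first part of Step 1 applied to $F$, the choices of each player make $\mathbb R$ a vector lattice. Its positive cone is one of the two half-lines, so the operation is either the maximum or the minimum. Let $S$ be the set of players for whom it is the maximum. Then $i\in S$, because $\lambda$ turns $\vee_i$ into the maximum.

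Let $j\in S$, $x_j\in X_j$ and $|X_j|\ge2$. Obtain $f'$ from $f$ by replacing all outcomes at $x_j$ by $\min f$. Up to duplicated strategies, $(X,f')$ is the two-stage game in which $j$ chooses between $(X^{-x_j},f)$ and the outcome $\min f$. Therefore
$$F(X,f)\ge F(X,f')=\max\{F(X^{-x_j},f),\min f\}\ge F(X^{-x_j},f).$$
For $j\notin S$, the same argument with $\max f$ gives the opposite inequality. This proves (b).

Fix $x_S$ and delete all other strategies of the members of $S$. We obtain
$$F(X,f)\ge F(\{x_S\}\times X_{N\setminus S},f)\ge\min_{x_{N\setminus S}}f(x_S,x_{N\setminus S}).$$
So $F\ge\underline{\mathrm{val}}_S$, and symmetrically $F\le\overline{\mathrm{val}}_S$. This proves (a), and also (c) for sequential games.

*Step 5: allies can correlate.* Assume irrelevance of mixed strategies. This property concerns only mixtures by one player. We obtain correlation from a public signal, in the spirit of Lehrer (1991).

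Let $p\in\Delta(X_S)$ be optimal for $\mathrm{val}_S(f)$, and identify the set $X_S$ with a cyclic group. Fix $j_0\in S$. Precede $(X,f)$ by a stage in which every $j\in S$ chooses a group element $r_j$ and the others have one strategy each. The signal is $s=(r_j-r_{j_0})_{j\in S}$, and every signal is followed by $(X,f)$. By stage consistency and covariance, this game has summary $F(X,f)$.

For $j\in S$ and a group element $q$, let $\sigma_j^q$ be the following strategy: choose $r_j=q$ and, after the signal $s$, play the component of player $j$ in $q-s_j\in X_S$. Let $\sigma_{j_0}$ mix the strategies $\sigma_{j_0}^q$ according to $p$. For the other $j\in S$, let $\sigma_j$ mix the $\sigma_j^q$ uniformly. Add these mixtures as new strategies, one player at a time, extending the outcomes by expectation. The summary does not change.

Under $(\sigma_j)_{j\in S}$, the coalition plays the profile $r_{j_0}$. This profile has distribution $p$ and is independent of $s$. The other players can react only to $s$, so the expected outcome is at least $\mathrm{val}_S(f)$ against all their strategies. By Step 4, applied to the enlarged game, $F(X,f)\ge\mathrm{val}_S(f)$.

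If $S=N$, the opposite inequality is contained in (a). Otherwise it follows from the same construction for $N\setminus S$, using (1) and the upper bound in (a). This completes the proof of (c). ∎
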